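# THE COMPUTATIONAL TRADEOFF BETWEEN LABELED AND UNLABELED EXAMPLES WHEN ONE CLASS IS RARE

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study learning from $m$ labeled and $n$ unlabeled examples of two $N$-variate Gaussian classes with unit covariance, when one class has probability $p\to0$ and $N$ is polynomially related to $1/p$. The distance between the means satisfies $\Delta^2\sim2r\log(1/p)$ with $r>1$, and $m=(\lambda+o(1))N/(p\Delta^2)$ with $\lambda\ge0$ fixed. The goal is an error probability within a factor $1+o(1)$ of the Bayes rate. With unlimited computation the threshold is $n=Np^{-1+o(1)}$, whatever the value of $\lambda$. In polynomial time we show that $n=Np^{-b}$ suffices for every $b>\beta(s)$. Here $s=r\lambda/(1+\lambda)$, and $\beta(s)$ equals $2-2s$ for $s\le1/3$, $(1+s)^2/(4s)$ for $1/3\le s\le1$, and $1$ thereafter. Our main result is that this whole curve is optimal, assuming the partite hypergraph planted clique conjecture. Under that assumption, if $s<1$ and $b<\beta(s)$, no polynomial-time learner improves by a constant factor on the rule that always names the common class.

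## 1 INTRODUCTION

In the two-class Gaussian problem a pattern belongs to class "1" with probability $p$ and to class "2" with probability $1-p$. A pattern of class "$i$" has a feature vector $x\in\mathbb R^N$ with law $\mathcal N(\theta_i,I)$. The learner receives $m$ independent labeled examples and $n$ independent unlabeled ones. It must produce a rule whose error probability satisfies, with high confidence,

$$P_{\rm error}\le(1+\epsilon)P_{\rm Bayes}.$$

Cover [2] asked for the rate of exchange between the two kinds of example. Castelli and Cover [3, 4] found it when the unlabeled sample is infinite or the class densities are known. Ratsaby and Venkatesh [1] treated finite samples and unknown means. Their algorithm fits the decision border to the unlabeled sample and uses the labels to name its two sides. For unknown $p$, bounded away from 0 and 1, they state an exchange rate of order $N^2\log\epsilon^{-1}/(\epsilon^4p^{11}\log N)$. This raises two questions. What is the true cost of a small $p$? And is anything lost by using labels only to name the regions?

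For equiprobable classes with opposite means, little is lost. Ţifrea, Yüce, Sanyal and Yang [5] showed that the minimax rate is attained by switching between a supervised method and a spectral method of this two-step kind, both efficient. Lelarge and Miolane [6] computed the limiting Bayes risk of that model. Azar and Nadler [7] showed that labels can help computationally if the difference of the means is sparse, with evidence from low-degree polynomials. There are also low-degree lower bounds for clustering with many classes [8] and for recovering a planted submatrix [9], and side information is known to help belief propagation find a hidden subgraph [10]. We know of no earlier determination of the tradeoff for a rare class.

In this paper we determine it, with no sparsity assumption. Write

$$w=\theta_1-\theta_2,\qquad \Delta=|w|,\qquad L=\log(1/p).$$

We let $N\to\infty$, with $p,\Delta,m,n$ functions of $N$ computable in time polynomial in $N$, such that

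$$\frac{\log N}{L}\to\gamma>0,\qquad \frac{\Delta^2}{2L}\to r>1,\qquad \frac{mp\Delta^2}{N}\to\lambda\ge0,\qquad \frac{\log(n/N)}{L}\to b>0. \tag{1}$$

All four limits are finite, and $n=Np^{-b+o(1)}$. Define

$$s=\frac{r\lambda}{1+\lambda},\qquad \tau(s)=\frac{(1+s)^2}{4s},\qquad 
\beta(s)=\begin{cases}2-2s,&0\le s\le1/3,\\ \tau(s),&1/3\le s\le1,\\ 1,&s\ge1.\end{cases}$$

The scale of $\Delta$ in (1) is dictated by the error criterion. Let $\phi,\Phi$ be the standard normal density and distribution function. The Bayes rate at separation $|\alpha|$ is

$$R(\alpha)=\int\min\{p\phi(z-\alpha),(1-p)\phi(z)\}\,dz .$$

The optimal threshold lies at distance $|\alpha|/2+|\alpha|^{-1}\log\frac{1-p}p$ from the mean of class "2." Gaussian tail estimates therefore give, when $\alpha^2/(2L)\to\sigma$,

$$R(\alpha)=(1-o(1))p\quad(\sigma<1),\qquad R(\alpha)=p^{\tau(\sigma)+o(1)}\quad(\sigma\ge1). \tag{2}$$

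For $r<1$ the constant rule "2" would meet the criterion with no examples. For $r>1$ we have $P_{\rm Bayes}=p^{\tau(r)+o(1)}=o(p)$.

Our algorithms are told only $\gamma,r,\lambda$, and their guarantees hold for every sequence of means satisfying (1). Our lower bounds hold under the *spherical prior*: $\theta_2=0$ and $\theta_1=w$ is uniform on the sphere of radius $\Delta$. They allow the learner to know $p$, $\Delta$ and $\theta_2$, and to output nonlinear rules. "With high probability" means with probability tending to one.

We first examine what the labeled examples achieve on their own.

## 2 PURELY LABELED SAMPLE

**Algorithm L** Let $\hat\theta_1,\hat\theta_2$ be the class means of the labeled sample, and let $v$ be the unit vector along $\hat\theta_1-\hat\theta_2$. Put $\ell=\gamma^{-1}\log N$, so that $\ell\sim L$. Assign $x$ to class "1" when $\langle v,x-\hat\theta_2\rangle>\sqrt{2\tau(s)\ell}$.

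**Theorem 1** *Suppose $n=0$ and the first three limits in (1) hold. Fix $\epsilon>0$.*

*(a) Under the spherical prior every learner has, with high probability, $P_{\rm error}\ge(1-\epsilon)p$ if $s<1$, and $P_{\rm error}\ge p^{\tau(s)+\epsilon}$ if $s\ge1$. In both cases $P_{\rm error}/P_{\rm Bayes}\to\infty$ in probability.*

*(b) If $s>1$, Algorithm L has $P_{\rm error}\le p^{\tau(s)-\epsilon}$ with high probability.*

*Proof.* (b) Suppose only that $\lambda>0$. The class sizes are $(1+o_P(1))mp$ and $(1+o_P(1))m$. Hence $|\hat\theta_2-\theta_2|=o_P(1)$, $|\hat\theta_1-\theta_1|^2=(1+o_P(1))\Delta^2/\lambda$, and $\langle w,\hat\theta_1-\theta_1\rangle=o_P(1)$. It follows that

$$\langle v,w\rangle=(1+o_P(1))\,\Delta\sqrt{\tfrac{\lambda}{1+\lambda}}=(1+o_P(1))\sqrt{2sL}. \tag{3}$$

For $s>1$ the two classes contribute errors with exponents $\tau(s)$ and $1+(\sqrt s-\sqrt{\tau(s)})^2=\tau(s)$.

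(a) Let $D$ be the labeled sample and $K$ the number of its examples of class "1." Their sum divided by $\sqrt K$ is $G=\sqrt K\,w+g$, with $g$ standard Gaussian. If $K=0$, adjoin an independent $G=g$ to $D$. Put $v_0=G/|G|$ and $\alpha_0=\langle w,v_0\rangle$. Since $K\Delta^2/N\to\lambda$ in probability, we have $|G|^2=(1+\lambda+o_P(1))N$ and $\langle w,G\rangle=(\sqrt\lambda+o_P(1))\Delta\sqrt N$. Thus

$$\alpha_0^2/(2L)\to s\quad\text{in probability}. \tag{4}$$

The posterior density of $w$ on its sphere is proportional to $e^{\sqrt K\langle G,w\rangle}$. So, given $D$ and $\alpha_0$, the vector $\omega=w-\alpha_0v_0$ is uniform on a sphere in $v_0^\perp$.

Condition on $D$, $\alpha_0$ and the learner's rule. Let $E$ be the set of $\omega$ for which $P_{\rm error}<(1-\epsilon)R(\alpha_0)$, and suppose that $E$ has probability at least a fixed $\delta>0$. For $x$ standard Gaussian in $v_0^\perp$ put

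$$\Lambda(x)=\mathbb E_\omega\big[e^{\langle\omega,x\rangle-|\omega|^2/2}\mid E\big].$$

If $\omega'$ is an independent copy of $\omega$, then

$$\mathbb E(\Lambda-1)^2\le\delta^{-2}\,\mathbb E\big|e^{\langle\omega,\omega'\rangle}-1\big|\le\delta^{-2}\big(\mathbb Ee^{2\langle\omega,\omega'\rangle}-1\big)^{1/2}\le\delta^{-2}\big(e^{2\Delta^4/(N-1)}-1\big)^{1/2}\to0 .$$

The last inequality uses $\mathbb Ee^{tU_1}\le e^{t^2/(2k)}$ for $U$ uniform on the unit sphere of $\mathbb R^k$. The average of $P_{\rm error}$ over $E$ is at least

$$\mathbb E\int\min\{p\phi(z-\alpha_0)\Lambda,(1-p)\phi(z)\}\,dz\ \ge\ R(\alpha_0)\,\mathbb E\min(1,\Lambda)=(1-o(1))R(\alpha_0).$$

For large $N$ this contradicts the definition of $E$. Hence $P_{\rm error}\ge(1-o_P(1))R(\alpha_0)$. Now apply (2) and (4), noting that $s<r$ and that $\tau$ is strictly increasing on $[1,\infty)$. ∎

When $s<1$, then, the labeled sample alone does no better than the constant rule. We shall see that it still changes the number of unlabeled examples an efficient learner needs by a power of $p$.

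## 3 MIXED SAMPLE

Split the unlabeled sample into three batches of size $n'=\lfloor n/3\rfloor$, and let $\bar x$ be the mean of the first. For a unit vector $u$ and $t>0$, define the half-space

$$H(u,t)=\{x:\langle u,x-\bar x\rangle>t\sqrt{2\ell}\}.$$

**Algorithm S** Put $t_*=(1+\sqrt s)/2$ if $s>1$, and $t_*=(1+\sqrt r)/2$ otherwise.

(1) Choose a direction $u$, with $v$ as in Algorithm L.

- If $s>1$, take $u=v$.
- If $0<s\le1$, put $t=\min\{2\sqrt s,(1+s)/(2\sqrt s)\}$. Average $x-\bar x$ over the points of the second batch lying in $H(v,t)$. Project the result onto $v^\perp$ and normalize it to a unit vector $v'$. Take $u=(\sqrt\lambda\,v+v')/\sqrt{1+\lambda}$.
- If $s=0$, take a leading unit eigenvector of the sample covariance of the second batch. Choose the sign for which $H(u,t_*)$ contains more of that batch.

(2) Mark a point of the third batch "1" if it lies in $H(u,t_*)$, and "2" otherwise. Treating the marks as labels, estimate $p,\theta_1,\theta_2$ by the class frequency and class means. Output the Bayes rule for these estimates.

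**Algorithm X** Put $t_1=(1+\sqrt r)/2$. By exhaustive search, choose $u$ to maximize the number of points of the second batch in $H(u,t_1)$. Then run step (2) with $t_*=(1+t_1)/2$.

Algorithm S runs in polynomial time. Algorithm X uses no labels, and it shows that without a limit on time the labels do not affect the exponent.

**Theorem 2** *Assume (1). If $b>1$, Algorithm X has $P_{\rm error}/P_{\rm Bayes}\to1$ in probability. If $b<1$, the conclusions of Theorem 1(a) hold for every learner using the mixed sample.*

Call a learner *efficient* if it runs in time polynomial in $N$ and outputs a rule that can be evaluated in such time. As is usual in reductions between Gaussian problems, we treat real arithmetic, standard matrix computations and sampling from explicit univariate densities as exact.

Our hardness assumption is the $k$-partite hypergraph planted clique conjecture of Brennan and Bresler [11, Conjecture 2.3]. We state it in terms of vanishing advantage, as [12] does for graphs.

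**Conjecture H** *Fix $q\ge3$ and $\kappa>0$. Take $k$ known disjoint parts, each of $B=\lceil k^{1+\kappa}\rceil$ vertices. Under $\mathcal H_0$, each $q$-set of vertices is an edge independently with probability $1/2$. Under $\mathcal H_1$, in addition, one uniformly random vertex is chosen from each part and all $q$-sets of chosen vertices are made edges. Then for every randomized polynomial-time test, the acceptance probabilities under $\mathcal H_0$ and $\mathcal H_1$ differ by $o(1)$ as $k\to\infty$.*

The clique here is polynomially smaller than the square root of the number of vertices. This average-case conjecture is distinct from the worst-case hypothesis on hypercliques of constant size refuted in [21].

We can now state the main result.

**Theorem 3** *Assume (1).*

*(a) If $b>\beta(s)$, Algorithm S has $P_{\rm error}/P_{\rm Bayes}\to1$ in probability.*

*(b) Assume Conjecture H. If $s<1$ and $b<\beta(s)$, then under the spherical prior every efficient learner satisfies, for every fixed $\epsilon>0$,*

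$$\mathbb P\{P_{\rm error}\le(1-\epsilon)p\}\to0 .$$

For $s\ge1$, Theorem 2 supplies the matching lower bound unconditionally. Only Theorem 3(b) uses the conjecture.

On $[0,1]$ the function $\beta$ is a reparametrization of the Ingster–Donoho–Jin detection boundary for sparse univariate mixtures [13, 14]. The theorem thus says that an efficient learner needs about $N$ times as many unlabeled examples as it takes to detect the rare class along the one direction that the labels provide.

## 4 PROOFS

Sections 4.1 and 4.2 prove Theorems 2 and 3(a). Sections 4.3 to 4.5 prove Theorem 3(b).

### 4.1 From a Direction to a Decision Rule

In this subsection and the next, $b>1$ unless stated otherwise. Call a quantity *small* if it is $O_P(p^c)$ for some constant $c>0$. Multiplication by a power of $L$ preserves smallness. We have

$$\bar x-\theta_2=\tilde p\,w+g/\sqrt{n'}, \tag{5}$$

where $\tilde p=O_P(p)$ is the frequency of class "1" in the first batch and $g$ is standard Gaussian. In particular $|\bar x-\theta_2|$ is small.

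**Lemma 1** *Let $1<t_*<t'$. Suppose that $u$ is computed without the third batch and that $\langle u,w\rangle\ge t'\sqrt{2L}$ with high probability. Then step (2) gives $P_{\rm error}/P_{\rm Bayes}\to1$ in probability.*

*Proof.* Condition on $u$ and $\bar x$. A point of class "2" is wrongly marked with probability $p^{t_*^2+o(1)}$. A point of class "1" is wrongly marked with probability at most $p^{(t'-t_*)^2+o(1)}$. The number of wrong marks is therefore $Fn'p$ with $F$ small. Since $N/(n'p)$ is small, so is $\hat p/p-1$.

Write each point as its class mean plus $\zeta u+z$, with $z\perp u$. The marks are independent of the vectors $z$. In either marked class, consider the averages of the three terms.

- The average of the class means is within $O_P(F\Delta)$ of the correct $\theta_i$.
- The average of $\zeta$ over the true class is small. Since $\max|\zeta|=O_P(\sqrt L)$, the wrong marks change it by $O_P(F\sqrt L)$.
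- The average of $z$ has squared norm $O_P(N/(n'p))$.

Both estimated means therefore have small error.

It follows that the signed distances of $\theta_1$ and $\theta_2$ from the estimated border differ by small amounts from their signed distances from the Bayes border. These distances are $O(\sqrt L)$, and $|(\log\Phi)'(z)|\le1+|z|$. So each class-conditional error probability changes by a factor $1+o_P(1)$. ∎

### 4.2 Finding a Direction

**Lemma 2** *Let $1<t<t'$. With high probability the following hold for all unit vectors $u$.*

*(i) If $\langle u,w\rangle\ge t'\sqrt{2L}$, then $H(u,t)$ contains at least $0.8pn'$ points of the second batch.*

*(ii) If $H(u,t)$ contains that many points, then $\langle u,w\rangle\ge(t-o(1))\sqrt{2L}$.*

*Proof.* Let $\mu$ be the mixture law and $\hat\mu$ the empirical law of the batch. We use the Vapnik–Chervonenkis relative deviation inequalities [18, Theorem 5.1]. Outside an event of probability $8(2n'+1)^{N+1}e^{-n'\delta^2/4}$, every half-space $H$ satisfies

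$$\mu(H)-\hat\mu(H)\le\delta\sqrt{\mu(H)},\qquad \hat\mu(H)-\mu(H)\le\delta\sqrt{\hat\mu(H)}.$$

With $\delta=\sqrt p/10$ the exceptional probability tends to zero.

In case (i), $\mu(H(u,t))\ge0.9p$, so $\hat\mu(H(u,t))\ge0.8p$. In case (ii), $\mu(H(u,t))\ge0.7p$, while class "2" contributes only $p^{t^2+o(1)}=o(p)$. The half-space then holds more than half of the law of class "1," so it contains $\theta_1$. ∎

*Proof of Theorem 2.* By Lemma 2(i) at $u=w/\Delta$, the maximum in Algorithm X is at least $0.8pn'$. Lemma 2(ii) and Lemma 1 complete the case $b>1$. If $b<1$, reveal all labels. Since $(m+n)p\Delta^2/N\to\lambda$, Theorem 1(a) applies. ∎

*Proof of Theorem 3(a).* We verify the hypothesis of Lemma 1. For $s>1$ it follows from (3).

Let $0<s\le1$, and condition on the labeled sample and the first batch. Let $M$ be the number of points of the second batch in $H(v,t)$, and let $M_1$ count those of class "1." Our choice of $t$ satisfies $t\ge\sqrt s$ and $t^2\le1+(t-\sqrt s)^2$. By (3),

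$$\mathbb EM_1=np^{1+(t-\sqrt s)^2+o(1)},\qquad \mathbb EM=np^{t^2+o(1)}.$$

Substitution gives $2+2(t-\sqrt s)^2-t^2=\beta(s)$, and so $(\mathbb EM_1)^2/(N\,\mathbb EM)\to\infty$. In particular both binomial counts concentrate about their means. The proportion $\pi=M_1/M$ therefore satisfies

$$\pi^2M/N\to\infty,\qquad \pi=p^{1+s-2t\sqrt s+o(1)}\ge p^{1-s+o(1)}\gg p .$$

Let $w_\perp$ be the projection of $w$ onto $v^\perp$. Membership in $H(v,t)$ is independent of the noise in $v^\perp$. By (5), the vector that is normalized to give $v'$ equals

$$(\pi-\tilde p)w_\perp+O_P\big(\sqrt{N/M}\big)=(1-o_P(1))\pi w_\perp+o_P(\pi).$$

By (3), $|w_\perp|=(1+o_P(1))\Delta/\sqrt{1+\lambda}$. Hence $\langle v',w\rangle=(1+o_P(1))\Delta/\sqrt{1+\lambda}$, and $\langle u,w\rangle=(1-o_P(1))\Delta$.

Finally let $s=0$, so that $b>2$. The mixture has covariance $I+p(1-p)ww^T$, and a centered example has sub-Gaussian norm $O(\Delta)$. The sample covariance thus has operator norm error $O_P(\Delta^2\sqrt{N/n})=o_P(p)$ [19, Theorem 5.39 and Remark 5.40]. Its leading eigenvector satisfies $\langle u,w\rangle^2\ge\Delta^2-o_P(1)$, and Lemma 2 shows that the correct sign is chosen. ∎

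### 4.3 Separating Off the Visible Part of the Sample

From now on $s<1$, $b<\beta(s)$, and $w$ has the spherical prior. The unlabeled sample is the $n\times N$ matrix

$$X=yw^T+Z,$$

where $y\in\{0,1\}^n$ now indicates class "1" and $Z$ has independent standard Gaussian entries.

Even when learning is hard, $X$ may be easy to tell from noise. For instance, its mean reveals the rare class once $n\gg\sqrt N/p^2$. Bresler and Jiang [12] discuss this obstacle to reductions for planted dense subgraphs, and partly overcome it by matching first moments. Here the labels add a further difficulty, because they give every row its own posterior probability of being rare.

We deal with both difficulties by simulating a constant number of rounds of iterative estimation and then resampling the part of $X$ that these rounds did not see. That part turns out to have a centered signal. The Gaussian conditioning involved is the device of Bolthausen [16] and of Bayati and Montanari [17].

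Put

$$\nu=\min\Big\{\frac12,\frac{\beta(s)-b}{3\gamma}\Big\},\qquad T=\lceil1/\nu\rceil+1 .$$

**Lemma 3** *One can sample in polynomial time a labeled sample $D$, an $n\times N$ matrix $X^\circ$, an orthogonal projector $\Pi$ on $\mathbb R^n$, a subspace $V\subset\mathbb R^N$ of dimension $T+1$, a vector $w^\circ\in V$ with $|w^\circ|\le\Delta$, and $\eta\in[0,1]^n$, with the following properties.*

*(i) With high probability, $|\eta|^2\le N^{1-\nu}$ and $|w^\circ|^2\le(1+s)L$.*

*(ii) Given these objects, draw independently $y_i\sim{\rm Bernoulli}(\eta_i)$, a vector $\omega$ uniform on the sphere of radius $(\Delta^2-|w^\circ|^2)^{1/2}$ in $V^\perp$, and a matrix $Z'$ whose rows are standard Gaussian in $V^\perp$. Then*

$$\Big(D,\ \ X^\circ+\Pi\big[(y-\eta)\omega^T+Z'\big],\ \ w^\circ+\omega\Big)$$

*is within $o(1)$ in total variation of the true $(D,X,w)$.*

*Proof.* **The true experiment.** Draw $w,y,D$, and take $v_0,\alpha_0$ from the proof of Theorem 1. Let $\zeta_t\in\mathbb R^n$ and $g_t\in\mathbb R^N$ be independent standard Gaussian vectors. Put $\xi_0=\alpha_0y+\zeta_0$, and define $\bar\eta$ by

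$$\frac{\bar\eta_i}{1-\bar\eta_i}=\frac p{1-p}\,e^{\alpha_0\xi_{0,i}-\alpha_0^2/2}.$$

If $\bar\eta_i>L^{-2}$, disclose $y_i$ and set $\eta_{0,i}=y_i$. Otherwise set $\eta_{0,i}=\bar\eta_i$. Let $\Pi_0=I_n$ and $Q_0=I_N-v_0v_0^T$. For $t=1,\dots,T$ do the following.

1. Let $u_t$ be the unit vector along $\Pi_{t-1}\eta_{t-1}$. If that vector is zero, choose a unit vector in the range of $\Pi_{t-1}$ by a fixed rule. Put $\Pi_t=\Pi_{t-1}-u_tu_t^T$, so that $\Pi_t\eta_{t-1}=0$.
2. With $c_t=\langle u_t,y\rangle$, put
$$z_t=Q_{t-1}(c_tw+g_t),\qquad v_t=z_t/|z_t|,\qquad \alpha_t=\langle w,v_t\rangle,\qquad Q_t=Q_{t-1}-v_tv_t^T .$$
3. Put $\xi_t=\alpha_ty+\zeta_t$. Obtain $\eta_{t,i}$ by multiplying the odds of $\eta_{t-1,i}$ by $e^{\alpha_t\xi_{t,i}-\alpha_t^2/2}$. Values 0 and 1 stay fixed.

Finally, with a fresh standard Gaussian matrix $\tilde Z$, put

$$X^\circ=\sum_{t=0}^T\Pi_t\xi_tv_t^T+\sum_{t=1}^Tu_tz_t^T,\qquad X=X^\circ+\Pi_T\big[(y-\eta_{T-1})w^T+\tilde Z\big]Q_T. \tag{6}$$

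This gives $(D,X,w)$ its true law. To see this, note that any matrix $X$ satisfies $X=Xv_0v_0^T+\Pi_0XQ_0$ and

$$\Pi_{t-1}XQ_{t-1}=u_t(u_t^TXQ_{t-1})+(\Pi_tXv_t)v_t^T+\Pi_tXQ_t .$$

Apply these identities to $yw^T+Z$, conditionally on $w,y,D$. Each successive piece of $Z$ is its projection onto a subspace that is orthogonal to the earlier subspaces and determined by the past. It is therefore conditionally standard Gaussian in that subspace. Completing the pieces with independent noise gives $\zeta_t$, $g_t$ and $\tilde Z$. Subtracting $\eta_{T-1}$ in (6) changes nothing, because $\Pi_T\eta_{T-1}=0$.

**The modified experiment.** Make two changes. In step 2 use

$$c_t=\langle u_t,\eta_{t-1}\rangle=|\Pi_{t-1}\eta_{t-1}|,$$

and in (6) replace $\eta_{T-1}$ by $\eta_T$. Let $\mathcal F_t$ record $D$, the disclosed labels, and all $z_j,\alpha_j,\xi_j$ with $j\le t$. We claim that in the modified experiment:

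> $(*)$ Given $\mathcal F_t$, the $y_i$ are independent ${\rm Bernoulli}(\eta_{t,i})$ variables. Independently of them, $Q_tw$ is uniform on the sphere of squared radius $\Delta^2-\sum_{j\le t}\alpha_j^2$ in the range of $Q_t$.

For $t=0$ this follows from the proof of Theorem 1 and Bayes' rule, since the decision to disclose a label depends only on $\alpha_0$ and $\xi_0$. In round $t$, the number $c_t$ is $\mathcal F_{t-1}$-measurable, and the likelihood of $z_t$ is proportional to

$$\exp\big(c_t|z_t|\alpha_t-c_t^2|Q_{t-1}w|^2/2\big).$$

The norm $|Q_{t-1}w|$ is already known, so this depends on $(y,w)$ only through $\alpha_t$. Conditioning on $z_t$ and $\alpha_t$ thus leaves the law of $y$ unchanged and makes $Q_tw$ uniform. Conditioning on $\xi_t$ then gives the update in step 3. This proves $(*)$.

The sampler runs the modified experiment and outputs $D$, $X^\circ$, $\Pi=\Pi_T$, $V={\rm span}(v_0,\dots,v_T)$, $w^\circ=\sum_t\alpha_tv_t$ and $\eta=\eta_T$. By $(*)$, the triple in (ii) has exactly the law of the modified $(D,X,w)$. It remains to prove (i) and to compare the two experiments.

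**The size of $\eta_0$.** Condition on $\alpha_0$ and use (4). A probability is at most the $\vartheta$-th power of its odds for any $\vartheta\in[0,1]$. Hence

$$\mathbb E\bar\eta_i^2=p\,\mathbb E[\bar\eta_i\mid y_i=1]\le p\Big(\frac p{1-p}\Big)^{\vartheta}e^{(\vartheta+\vartheta^2)\alpha_0^2/2}=p^{1+\vartheta-(\vartheta+\vartheta^2)s+o(1)}.$$

Take $\vartheta=1$ if $s\le1/3$, and $\vartheta=(1-s)/(2s)$ otherwise. The exponent becomes $\beta(s)+o(1)$. Disclosure adds at most $\mathbb E[\bar\eta_i1\{\bar\eta_i>L^{-2}\}]\le L^2\,\mathbb E\bar\eta_i^2$ to the second moment. So $\mathbb E|\eta_0|^2\le N^{1-3\nu+o(1)}$, and with high probability

$$|\eta_0|\le N^{1/2-\nu}. \tag{7}$$

**Contraction.** In the modified experiment, with high probability (7) holds and, for all $1\le t\le T$,

$$\max_i|\zeta_{t,i}|\le L,\qquad |\langle Q_{t-1}w,g_t\rangle|\le\Delta^2,\qquad |z_t|\ge\sqrt N/2 .$$

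The last bound holds because a noncentral chi-square variable stochastically dominates the central one. Work on this event, with $N$ large. Then

$$|\alpha_t|=\frac{\big|c_t|Q_{t-1}w|^2+\langle Q_{t-1}w,g_t\rangle\big|}{|z_t|}\le\frac{2\Delta^2(c_t+1)}{\sqrt N}. \tag{8}$$

Suppose that $\eta_{t-1}\le2\eta_0$ coordinatewise. Then $c_t\le2N^{1/2-\nu}$, so $|\alpha_t|\le6\Delta^2N^{-\nu}$. Each log-odds changes by at most $2L|\alpha_t|=o(1)$, whence

$$|\eta_{t,i}-\eta_{t-1,i}|\le3L|\alpha_t|\,\eta_{t-1,i}. \tag{9}$$

As $T$ is constant, induction gives $\eta_t\le(1+o(1))\eta_0\le2\eta_0$ for all $t\le T$. Consequently $|\eta_T|^2\le4N^{1-2\nu}$ and $|w^\circ|^2=\alpha_0^2+o(1)$. With (4) and $2s<1+s$, this proves (i). We also obtain

$$\max_i\eta_{t,i}(1-\eta_{t,i})\le2L^{-2}. \tag{10}$$

Put $d_0=|\eta_0|$ and $d_t=|\eta_t-\eta_{t-1}|$. We have $c_1=d_0$. For $t\ge2$ we have $c_t\le d_{t-1}$, because $\Pi_{t-1}\eta_{t-2}=0$. By (7), (8) and (9),

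$$d_t\le12L\Delta^2N^{-\nu}(d_{t-1}+1)\le N^{-\nu/2}\max(1,d_{t-1}).$$

Since $d_0\le\sqrt N$ and $T-1\ge1/\nu$, it follows that $d_T\le N^{-\nu/2}$.

**Comparison.** Two standard Gaussian laws on a subspace whose means differ by $x$ are within $\min(1,|x|)$ in total variation. Couple the experiments step by step, starting from the same $w,y,D$. Their distance is at most

$$\sum_{t=1}^T\mathbb E\min\{1,\Delta|\langle u_t,y-\eta_{t-1}\rangle|\}+\mathbb E\min\{1,\Delta d_T\},$$

with expectations taken in the modified experiment. The last term is $o(1)$. By $(*)$,

$$\mathbb E\big[\langle u_t,y-\eta_{t-1}\rangle^2\mid\mathcal F_{t-1}\big]\le\max_i\eta_{t-1,i}(1-\eta_{t-1,i}).$$

By (10) and $\Delta/L\to0$, the other terms are $o(1)$ as well. ∎

### 4.4 Generating the Hidden Part from a Hypergraph

We now produce the centered matrix $(y-\eta)\omega^T+Z'$ from a hypergraph, together with a few noisy copies of $\omega$ for use as test points. Bits are turned into Gaussians as in Ma and Wu [15], and are then passed through random design matrices as in the Bernoulli rotations of [11]. The numbers $\eta_i$ range over many scales, and each scale needs a different density of planted rows. A hypergraph supplies all these densities with a single hidden vector.

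**Lemma 4** *Fix $\nu\in(0,1/2]$ and $C\ge1$. There are constants $q,J,\kappa$, an integer $k=k(N)=N^{\Theta(1)}$, and a polynomial-time procedure with the following inputs:*

- *a hypergraph as in Conjecture H, and one "anchor" vertex from each of its last $J$ parts;*
- *a vector $\eta\in[0,1]^n$ with $n\le N^C$ and $|\eta|^2\le N^{1-\nu}$;*
- *a radius $\rho\le\log N$, and integers $N'\in[N/2,N]$ and $M\le\log^3N$.*

*The procedure either gives up or outputs $W\in\mathbb R^{n\times N'}$ and $Y\in\mathbb R^{M\times N'}$. For large $N$:*

*(i) Under $\mathcal H_0$, given that it does not give up, all entries of $W$ and $Y$ are independent standard Gaussians.*

*(ii) Under $\mathcal H_1$, given any clique containing the anchors, the output is within $o(1)$ in total variation, uniformly in the inputs, of*

$$W=(y-\eta)\omega^T+Z',\qquad Y=\mathbf 1\omega^T+Z''.$$

*Here $y_i\sim{\rm Bernoulli}(\eta_i)$, $\omega$ is uniform on the sphere of radius $\rho$, and $Z',Z''$ are standard Gaussian matrices, all independent.*

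*Proof.* Set

$$a=\lceil4/\nu\rceil,\qquad \kappa=\frac{\nu}{8(C+1)},\qquad J=\lfloor Ca(2+2\kappa)\rfloor+1,\qquad q=a+J,$$

$$h=\big\lfloor N^{1/(a(2+2\kappa))}\big\rfloor,\qquad k=qh+J .$$

Then $h\le B=O(h^{1+\kappa})$, and for large $N$,

$$h\le N^{\nu/8},\quad N^C\le h^J\le N^{C+1},\quad (B/h)^J=O(N^{\nu/8}),\quad (hB)^a\le N/2,\quad h^a\ge N^{1/2-\nu/32}. \tag{11}$$

**Arrays with common columns.** Divide the first $qh$ parts into $q$ groups of $h$ parts. A *column* is a choice of one vertex from each of the first $a$ groups. For $0\le j\le J$, a *row of level $j$* is a choice of one vertex from each of the next $j$ groups. Level 0 has a single row, the empty choice. The entry in a given row and column records whether their vertices, together with the last $J-j$ anchors, form an edge. Different entries, within a level or across levels, use different $q$-sets.

Sort the rows of level $j$ by the parts from which their vertices come. This gives $h^j$ *blocks* of $B^j$ rows each. Under $\mathcal H_0$ all entries are independent fair bits. In case (ii), exactly $h^a$ columns, and exactly one row in each block, consist of clique vertices. The entries where these rows and columns meet equal 1, and all others are independent fair bits.

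**Gaussian entries.** Let $\mu=1/\log N$. Let $f_1$ be the density of $\mathcal N(\mu,1)$ conditioned on $\{z:\phi(z-\mu)\le\frac32\phi(z)\}$. The excluded set has probability $e^{-\Omega(\log^2N)}$. Hence $f_1\le2\phi$, and $f_0=2\phi-f_1$ is a density. Replace each bit $i$ by an independent draw from $f_i$. A fair bit becomes exactly standard Gaussian. A forced 1 becomes $\mathcal N(\mu,1)$, up to a total variation error that is $o(1)$ even after summing over all entries.

Pad the arrays to $N'$ columns with independent standard Gaussians. Multiply them all on the right by one uniformly random orthogonal matrix. Under $\mathcal H_0$ the blocks are independent standard Gaussian matrices. In case (ii), up to the error just noted, each block is

$$F=e_*\tilde\omega^T+\text{standard Gaussian noise}.$$

Here $e_*$ indicates the clique row of the block, and the noise matrices are independent. The vector $\tilde\omega$ is common to all blocks and independent of the noise. It is uniform on the sphere of squared radius

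$$S=\mu^2h^a\ge N^{1/2-\nu/32}/\log^2N .$$

**Assigning examples to blocks.** Put $\Gamma=N^{(1-\nu)/2}$, so that $|\eta|^2\le\Gamma^2$ and $\Gamma/h\ge1$. Assign index $i$ to level $j\in\{1,\dots,J-1\}$ if $\Gamma h^{-j-1}<\eta_i\le\Gamma h^{-j}$, and to level $J$ if $\eta_i\le\Gamma h^{-J}$. Every index is assigned.

At a level $j<J$, the sum of the $\eta_i$ is at most $|\eta|^2h^{j+1}/\Gamma\le\Gamma h^{j+1}$. Distribute these indices greedily among the $h^j$ blocks, so that the sum in each block is at most $\Gamma h+1$. At level $J$ there are at least $n$ blocks, so give each block at most one index.

For each block of level $j\ge1$, draw a matrix $A$ with one row for each index assigned to the block and with $B^j$ columns. Its entries are $A_{il}=y_{il}-\eta_i$, where the $y_{il}\sim{\rm Bernoulli}(\eta_i)$ are independent. The variances sum to at most $\Gamma h+1$ in each column, and to at most $\Gamma(B/h)^j$ in each row. By (11), both sums are at most $\sigma^2=O(N^{1/2-3\nu/8})$.

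The entries are independent, centered and bounded by 1. For such a matrix the matrix Bernstein inequality [20, Theorem 1.6] gives

$$\mathbb P\{\|A\|\ge x\}\le(n+B^j)\exp\Big(-\frac{x^2/2}{\sigma^2+x/3}\Big).$$

So with high probability all these matrices satisfy $\|A\|^2\le N^{1/2-\nu/4}$. Give up if one does not. For the block of level 0, take $A=\mathbf 1\in\mathbb R^{M\times1}$, which satisfies the same bound.

**The output.** For each block put $\tilde A=\rho A/\sqrt S$. The bounds above give $\|\tilde A\|\le1$ for large $N$. With a fresh standard Gaussian matrix $Z_F$, form

$$\tilde AF+(I-\tilde A\tilde A^T)^{1/2}Z_F .$$

Level 0 gives $Y$, and the other blocks give the rows of $W$.

Conditionally on the matrices $A$, the noise in the output is standard Gaussian. This proves (i). In case (ii) the signal in a block is $(Ae_*)\omega^T$, with $\omega=\rho\tilde\omega/\sqrt S$. The columns $Ae_*$ were drawn independently of the hypergraph and the rotation, and together they have the law of $y-\eta$. Giving up costs only $o(1)$ in total variation. ∎

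### 4.5 Testing the Learned Rule

*Proof of Theorem 3(b).* Suppose that an efficient learner achieves $P_{\rm error}\le(1-\epsilon)p$ with probability at least $\delta>0$ for infinitely many $N$. Use Lemma 4 with the $\nu$ of Section 4.3 and $C=2+b/\gamma$. Given a hypergraph, a dimension $N$ and a choice of anchors, perform the following *trial*.

1. Sample the objects of Lemma 3. Reject if a bound in Lemma 3(i) fails.
2. Run Lemma 4 with $N'=N-T-1$, $\rho^2=\Delta^2-|w^\circ|^2$ and $M=\lceil L^2\rceil$. Reject if it gives up. Identify $\mathbb R^{N'}$ isometrically with $V^\perp$.
3. Run the learner on $D$ and $X^\circ+\Pi W$, obtaining a rule $\psi$.
4. Form $M$ test points by adding to each row of $Y$ the vector $w^\circ$ and an independent standard Gaussian vector in $V$. Also draw $M'=\lceil L^2/p\rceil$ control points from $\mathcal N(0,I_N)$.
5. Accept if $\psi$ assigns class "1" to at least $\epsilon M/2$ test points and to at most $4pM'$ control points.

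Our test for a hypergraph with $k$ parts runs one trial for every $N$ with $k(N)=k$ and every choice of anchors. It accepts if any trial accepts. There are polynomially many trials, and each takes polynomial time.

*Under $\mathcal H_1$.* Take one of the infinitely many good $N$, condition on the clique, and consider the trial whose anchors lie in the clique. By Lemmas 3 and 4, up to $o(1)$ in total variation, the learner receives a true mixed sample with $w=w^\circ+\omega$, and the test points are fresh draws from $\mathcal N(w,I)$. If $P_{\rm error}\le(1-\epsilon)p$, then

$$\mathcal N(w,I)\{\psi=1\}\ge\epsilon,\qquad \mathcal N(0,I)\{\psi=1\}\le2p .$$

By Chernoff bounds the trial accepts with probability at least $\delta-o(1)$.

*Under $\mathcal H_0$.* Consider any trial that reaches step 3, and condition on the objects of Lemma 3 and on $\psi$. By Lemma 4(i), the test points are independent draws from $\mathcal N(w^\circ,I)$.

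If $\mathcal N(0,I)\{\psi=1\}>8p$, the control points pass with probability at most $e^{-L^2}$. Otherwise the Neyman–Pearson lemma gives

$$\mathcal N(w^\circ,I)\{\psi=1\}\le\Phi\Big(\sqrt{(1+s)L}-\Phi^{-1}(1-8p)\Big).$$

Since $\Phi^{-1}(1-8p)\sim\sqrt{2L}$ and $s<1$, this is below $\epsilon/4$ for large $N$. The test points then pass with probability at most $e^{-\epsilon^2L^2/8}$.

Each trial therefore accepts with probability $e^{-\Omega(\log^2k)}$, and the whole test accepts with probability $o(1)$. Its advantage is at least $\delta-o(1)$ for infinitely many $k$, which contradicts Conjecture H. ∎

## 5 CONCLUSIONS

In regime (1), the unlabeled sample size at which a learner can come within a factor $1+o(1)$ of the Bayes rate is

$$n=Np^{-1+o(1)}$$

without a limit on time. For efficient learners, assuming Conjecture H, it is

$$n=Np^{-\beta(s)+o(1)}.$$

For $s\le1/3$ the latter can be written

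$$n=\frac{N}{p^{2+o(1)}}\exp\Big(-\frac{mp\Delta^4}{N+mp\Delta^2}\Big).$$

In [1] and [3], labels reduce the excess error exponentially. Here, while $mp\Delta^2$ is a small fraction of $N$, they reduce exponentially the number of unlabeled examples that an efficient learner needs. For example, when $r=2$ the labeled sample begins to beat the constant rule at $\lambda=1$. One fifth of that sample already lowers the unlabeled requirement from $Np^{-2}$ to $Np^{-4/3}$, and one third lowers it to $Np^{-9/8}$.

A purely labeled sample needs $Np^{-1+o(1)}$ examples to approach the Bayes rate, by Theorem 1 and by the proof of Lemma 1 with no wrong marks. Following [1], divide the unlabeled sample size by the number of labeled examples saved. A labeled example is then worth $p^{o(1)}$ unlabeled ones to an unrestricted learner. Under Conjecture H it is worth

$$p^{1-\beta(s)+o(1)}$$

to an efficient one. The power of $1/p$ is 11 in the bound that [1] states for $p$ bounded away from zero. For a rare class in regime (1) it lies between 0 and 1, and every value in that range occurs.

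The theorems also identify the price of using labels only to name the regions. A learner of that kind can guess the names with constant probability, so Theorem 3(b) with $\lambda=0$ applies to it however many labels it has. Under Conjecture H, if it is efficient it needs $Np^{-2+o(1)}$ unlabeled examples. This exceeds the requirement of Algorithm S by a factor of up to $p^{-1+o(1)}$.

Our results determine exponents only, and leave open the case $b=\beta(s)$. We also do not know whether Conjecture H can be replaced by the planted clique conjecture for ordinary graphs.
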